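# Exact bounds on the probability of misclassification in majority voting, given the size of the majority

Claude

*Autonomous unpublished manuscript*

***Abstract*— A vote is usually trusted more when its majority is large. Cobbenhagen et al. bounded the probability that a weighted majority of binary classifiers is wrong, given that it reaches a quorum, in terms of the average error and the expected disagreement of the classifiers. We determine the exact worst case of this probability in closed form, for every quorum. The result is strictly smaller than the earlier bound whenever a nontrivial bound exists, and the ratio between the two can be arbitrarily large. For any number of labels, and for prescribed weights, we reduce the exact worst case to a scalar minimization. We also derive an explicit quorum that is optimal when the disagreement is at least the average error. The bounds can be used in a 'Probably Approximately Correct' (PAC) setting.**

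***Index Terms*— Statistical learning, Majority voting, Abstention, Moment problems**

## I. Introduction

### A. Binary classification and majority voting

When a decision is entrusted to a pool of classifiers, the user sees both the winning label and the share of the vote that it received. If a wrong decision is costly, it is natural to act only when this share reaches a quorum. The relevant figure is then the probability of error among the decisions actually taken.

Most guarantees for majority voting ignore the size of the majority. The error of the vote is at most twice the average error of the voters [2]. The $\mathcal C$-bound [3], [4] also uses their disagreement, and second-order bounds that are easier to estimate and optimize were developed in [5], [6].

The error under consensus of two classifiers was studied in [7]. The joint probability of an error and a large majority was bounded in [8], and in [9] with the help of the distribution of the votes on unlabelled data. Minimax abstention with known unlabelled test data is treated in [10], [11].

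The closest work is that of Cobbenhagen et al. [1]. To our knowledge, it gives the best available bounds on the error conditioned on a quorum in terms of average error and disagreement.

### B. Contributions: The exact worst case for every quorum

The bounds of [1] treat the numerator and the denominator of the conditional probability separately. However, each vote that misses the quorum uses up part of the average error, and that part is no longer available to produce wrong majorities. Accounting for this gives the following results.

- We replace both main theorems of [1] by the exact worst case, and identify the quorums for which a nontrivial guarantee exists (Theorems 1 and 2).
- We characterize the exact worst case for any number of labels and for prescribed weights (Theorem 3).
- If the $\mathcal C$-bound equals $\Gamma$, an explicit quorum guarantees a conditional error of at most $\Gamma/(2-\sqrt\Gamma)^2$. No quorum does better when the disagreement is at least the average error (Theorem 4).

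Matching a polynomial majorant with a distribution on few points is a classical method [12]. A general duality theory for conditional expectations was given by van Eekelen [13]. Our contribution is the solution of the problems that arise from voting.

### C. Structure of the paper

Section II fixes the notation and recalls the known bounds. Section III contains the main results, and Section IV applies them to abstention. The proofs are in the appendices.

## II. Majority voting preliminaries

### A. Mathematical notation

A *voting problem* consists of a distribution of pairs $(x,y)$ with $y\in\{0,1\}$, and a finite pool of classifiers with positive weights summing to one. The majority vote returns the label with the larger weight. As in [1], ties go to the label $0$.

Let $W\in[0,1]$ be the total weight of the classifiers that err on $(x,y)$. The size of the majority is $A=\max\{W,1-W\}$.

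### B. Gibbs error and expected disagreement

The average error of the classifiers (the Gibbs error) is $G=\mathbb E[W]$. Two classifiers drawn independently according to the weights disagree with probability $d=2\mathbb E[W(1-W)]$. We write

$$D=d/2,\qquad V=\operatorname{Var}(W)=G(1-G)-D .$$

We call $(G,D)$ *nondegenerate* if $0<D<G(1-G)$. In the remaining cases, either the pool is almost surely unanimous or $W$ is constant.

### C. Error conditioned on the majority size

Fix a quorum $a\in[\frac12,1]$. Throughout, $b=1-a$. There are three possible outcomes:

- $\mathsf E$: $A\ge a$ and the vote is wrong, which implies $W\ge a$;
- $\mathsf R$: $A\ge a$ and the vote is right, which implies $W\le b$;
- $\mathsf N$: $A<a$, that is, $b<W<a$.

The quantity of interest is

$$\mathcal C_a=\frac{\mathbb P(\mathsf E)}{\mathbb P(\mathsf E)+\mathbb P(\mathsf R)} .$$

Statements about $\mathcal C_a$ refer to problems with $\mathbb P\{A\ge a\}>0$. We denote by $U_a(G,D)$ the supremum of $\mathcal C_a$ over all such problems with the given $G$ and $D$.

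### D. Bounds on the majority voting error

For $G<\frac12$, the $\mathcal C$-bound [3], [4] states that

$$\mathcal C_{1/2}\le\Gamma:=1-\frac{(1-2G)^2}{1-2d}.$$

In our notation, Theorems 1 and 2 of [1] are

$$\mathcal C_a\le\frac Ga\cdot\frac{b}{b-G}\qquad\text{if } G<b, \tag{1}$$

$$\mathcal C_a\le\frac{V}{V+(a-G)^2}\cdot\frac{ab}{ab-D}\qquad\text{if } G\le\tfrac12,\ D<ab. \tag{2}$$

## III. Main results

### A. Main theorems

The first theorem shows that the second factor in (1) can be removed.

**Theorem 1:** For every $a\in[\frac12,1-G]$,

$$\mathcal C_a\le G/a,$$

and equality holds in some voting problem with Gibbs error $G$. If $a>1-G$, some voting problem with Gibbs error $G$ has $\mathcal C_a=1$.

The proof is in Appendix I. Optimizing over $a$ gives $G/(1-G)$, compared with $G/(1-\sqrt G)^2$ from (1). Conditioning therefore improves on the bound $2G$ for every $0<G<\frac12$, whereas (1) can do so only for $G\le\frac32-\sqrt2\approx0.086$ [1].

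The second theorem is the central result of the paper.

**Theorem 2:** Let $(G,D)$ be nondegenerate, let $a\in[\frac12,1]$, and put $\bar a=1-D/(1-G)$.

If $a\ge\bar a$, then $U_a(G,D)=1$.

If $a<\bar a$, then $D<ab$ and $U_a(G,D)<1$. In this case, define

$$\theta_0=\begin{cases}\dfrac{a-G}{a+G-2aG-2D},&D\ge bG,\\[2mm]-1/a,&D<bG,\end{cases}\qquad\quad\theta_1=\frac{b-G}{ab-D}.$$

Then $U_a(G,D)$ is given by the following table.

| Case | Condition | $U_a(G,D)$ |
|---|---|---|
| (i) | $\theta_0\le\theta_1$ and $D\ge bG$ | $\dfrac{V}{V+(a-G)^2}$ |
| (ii) | $\theta_0\le\theta_1$ and $D<bG$ | $G+\dfrac Da$ |
| (iii) | $\theta_1<\theta_0$ and $\theta_1>1$ | $\left(\dfrac{1-(2a-1)\theta_1}{1+(2a-1)\theta_1}\right)^2$ |
| (iv) | $\theta_1<\theta_0$ and $-\frac1a<\theta_1\le1$ | $\dfrac{b(1-a\theta_1)}{a(1-b\theta_1)}$ |
| (v) | $\theta_1<\theta_0$ and $\theta_1\le-\frac1a$ | $b(1-a\theta_1)$ |

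In every case, pools of at most four classifiers attain or approach the supremum.

The proof is in Appendix II. No assumption $G\le\frac12$ is needed.

*Remark 1:* In cases (i) and (ii), the extremal problem always reaches the quorum. The value is then also the exact worst case of the joint probability $\mathbb P(\mathsf E)$, so conditioning costs nothing. At $a=\frac12$, case (i) is the $\mathcal C$-bound, whose optimality is discussed in [4].

### B. Four useful lemmas

The upper bounds rest on a conditional form of Markov's inequality.

**Lemma 1:** Let $Z\ge0$ be a random variable with $\mathbb E[Z]\le\Lambda$. If $Z\ge\gamma>0$ on $\mathsf E$ and $Z\ge\Lambda$ on $\mathsf N$, then $\mathcal C_a\le\Lambda/\gamma$.

We apply it to quadratic functions of $W$. Put $h(\theta)=(\theta-1)^2/(4\theta)$ for $\theta>1$, and $h(\theta)=0$ for $\theta\le1$.

**Lemma 2:** Let $\theta,L\in\mathbb R$ satisfy $(2a-1)\theta\le1$ and $G-\theta D\le L\le b-\theta ab$. Then

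$$\mathcal C_a\le\frac{L+h(\theta)}{\min\{1,\,a-\theta ab\}+h(\theta)}. \tag{3}$$

The quadratics used for $\theta=1$ and $\theta>1$ are those behind the unconditional bounds of [5] and [6], respectively. All five cases of Theorem 2 are instances of (3), with $\theta=\min\{\theta_0,\theta_1\}$ and $L=G-\theta D$.

The other two lemmas provide the lower bounds.

**Lemma 3:** Every distribution on at most three points of $[0,1]$ is the distribution of $W$ in a voting problem with at most four classifiers, in which the vote errs exactly when $W\ge\frac12$.

**Lemma 4:** Let $a>\frac12$. Suppose that a distribution of $W$ with parameters $(G,D)$ consists of a mass $q>0$ at a point of $[0,b)$, a mass $r\ge0$ at $b$, and a mass $p>0$ at a point of $[a,1]$. Then $U_a(G,D)\ge p/(p+q)$.

### C. Comparison of bounds

**Corollary 1:** Let $(G,D)$ be nondegenerate, $G\le\frac12$ and $a<\bar a$. Then $U_a(G,D)$ is strictly smaller than the right-hand side of (2).

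The banknote example of [1] has the estimates $G=0.0107$ and $d=0.0169$. Treating them as true values gives the following bounds, in units of $10^{-3}$. In the same units, the $\mathcal C$-bound is $8.84$.

| $a$ | 0.60 | 0.80 | 0.90 | 0.95 | 0.98 |
|---|---|---|---|---|---|
| Bound (1) | 18.32 | 14.13 | 13.31 | 14.33 | 23.48 |
| Theorem 1 | 17.83 | 13.38 | 11.89 | 11.26 | 10.92 |
| Bound (2) | 6.33 | 3.61 | 2.97 | 2.94 | 3.99 |
| Theorem 2 | 6.11 | 3.42 | 2.69 | 2.45 | 3.79 |

For such accurate classifiers, the gain over (2) is moderate. For weak classifiers it is unbounded. Appendix IV shows that the right-hand side of (2) is at least

$$\frac{\Gamma}{4(1-2d)} \tag{4}$$

for every admissible $a$. This diverges as $d\to\frac12$ with $\Gamma$ fixed, while $\inf_aU_a\le\Gamma/(2-\sqrt\Gamma)^2$ by Theorem 4 below.

For example, $G=0.45$ and $d=0.49475$ give $\Gamma=1/21$. Then (2) exceeds $1$ at every admissible quorum, whereas $\min_aU_a\approx0.0150$.

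### D. Extension to PAC-bounds

Suppose that $(G,D)$ lies in a data-dependent region $\mathcal R$ with confidence $1-\eta$, as provided by the PAC-Bayesian results of [4]. Our inequalities are deterministic. With the same confidence, therefore,

$$\mathcal C_a\le\sup_{(G',D')\in\mathcal R}U_a(G',D')\qquad\text{for all $a$ simultaneously.}$$

By the definition of $U_a$, no smaller bound follows from $(G,D)\in\mathcal R$ alone. A simpler bound is (3) with $L=\sup_{\mathcal R}(G'-\theta D')$, for any $\theta$ that meets the conditions of Lemma 2. Both $a$ and $\theta$ may depend on the data.

In particular, $G\le\bar G$ gives $\mathcal C_a\le\bar G/a$ for all $a\le1-\bar G$. In [1], $\bar G=0.0453$ with $\eta=10^{-5}$. At the quorum $1-\sqrt{\bar G}$ proposed there, the guarantee improves from $0.0731$ to $0.0576$. At the quorum $1-\bar G$, it is $0.0475$.

### E. Extension to several labels and prescribed weights

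Now allow $K\ge2$ labels and let $a>\frac12$. Let $v=(v_1,\dots,v_K)$ list the weights received by the labels, with the true label first. Put

$$W=1-v_1,\qquad H=\tfrac12\Big(1-\sum_jv_j^2\Big),\qquad A=\max_jv_j .$$

Then $G=\mathbb E[W]$, and $D=\mathbb E[H]$ is again half the disagreement.

Let $\mathcal V$ be the set of possible vectors $v$. It is the whole simplex if the pool is arbitrary. If the weights are prescribed, it is the finite set obtained by assigning each weight to a label. The three outcomes partition $\mathcal V$ into

$$\mathcal V_{\mathsf R}=\{v_1\ge a\},\qquad\mathcal V_{\mathsf E}=\{\max_{j>1}v_j\ge a\},\qquad\mathcal V_{\mathsf N}=\{A<a\}.$$

Let $m(\theta)$, $m_{\mathsf E}(\theta)$ and $m_{\mathsf N}(\theta)$ be the infima of $W-\theta H$ over $\mathcal V$, $\mathcal V_{\mathsf E}$ and $\mathcal V_{\mathsf N}$. We use the convention $\inf\emptyset=+\infty$.

**Theorem 3:** Let $(G,D)$ lie in the interior of the convex hull of $\{(W(v),H(v)):v\in\mathcal V\}$. The supremum of $\mathcal C_a$ over the corresponding voting problems with parameters $(G,D)$ is

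$$\min\left\{1,\ \inf_\theta\frac{G-\theta D-m(\theta)}{m_{\mathsf E}(\theta)-m(\theta)}\right\}, \tag{5}$$

where $\theta$ ranges over the real numbers with $m_{\mathsf E}(\theta)>m(\theta)$ and $G-\theta D\le m_{\mathsf N}(\theta)$.

Appendix III gives the proof and computes the three infima for arbitrary pools. The upper bound does not need the interior assumption. Taking $\theta=0$ shows that the bound of Theorem 1 holds for any number of labels when $a>\frac12$. It also shows that $\mathcal C_1\le G$ whenever $G$ is at most the smallest weight in the pool.

## IV. Majority voting with abstention

We return to two labels. In this section, $(G,D)$ is nondegenerate and $G<\frac12$, so that $0<\Gamma<1$. A classifier that abstains when $A<a$ has error $\mathcal C_a$ among its answers, and the designer has to choose $a$.

**Theorem 4:** The quorum

$$a^*=\frac12+\frac{1-2G}{2(1+\sqrt\Gamma)}$$

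is reached with probability at least $1-D/(a^*(1-a^*))>0$, and

$$\mathcal C_{a^*}\le\frac{\Gamma}{(2-\sqrt\Gamma)^2}. \tag{6}$$

If $d\ge G$, the right-hand side of (6) equals $\min_{a\in[1/2,1]}U_a(G,D)$.

The proof is in Appendix IV. For $d<G$, (6) remains valid, but we do not claim that $a^*$ is optimal. One can then minimize the expression in Theorem 2 numerically.

To see what is lost by insisting on a quorum, we compare (6) with arbitrary, possibly randomized, abstaining rules.

**Proposition 1:** Let $\beta=\min\{1,(1-2d)/(1-2G)\}$. Consider the rule that returns the majority label with probability $\min\{1,(2A-1)/\beta\}$ and abstains otherwise. It abstains with probability at most $\min\{2G,\,2d,\,(\Gamma+\sqrt\Gamma)/2\}$, and its error given an answer is at most

$$\tfrac12\big(1-\sqrt{1-\Gamma}\big). \tag{7}$$

There is a voting problem with the same $G$ and $d$ on which every rule that answers with positive probability has conditional error at least (7).

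Rules of this clipped linear form are due to Balsubramani and Freund [10]; see also [11]. For known test votes, [10] identifies $\frac12\big(1-(1-2G)/\mathbb E[2A-1]\big)$ as the abstention cost up to which always abstaining is optimal. Proposition 1 is a counterpart in which only $G$ and $d$ are known.

The value (7) equals $\Gamma/(2+2\sqrt{1-\Gamma})$. It is strictly below (6), because $2+2\sqrt{1-\Gamma}>4-2\Gamma>(2-\sqrt\Gamma)^2$. Both are asymptotic to $\Gamma/4$ as $\Gamma\to0$. In this limit, the quorum $a^*$ gains a factor of four over the $\mathcal C$-bound, and no abstaining rule can guarantee more.

## V. Conclusion

We determined the largest conditional error of a majority vote that is compatible with a given Gibbs error, disagreement and quorum. For two labels and arbitrary pools, the answer is explicit. For more labels or prescribed weights, it is a scalar minimization. Any further improvement must use more information about the pool or the data. We have not addressed which confidence regions give the best finite-sample guarantees.

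## Appendix I: Proof of Theorem 1

*Proof of Lemma 1:* We have $\Lambda\ge\mathbb E[Z]\ge\gamma\,\mathbb P(\mathsf E)+\Lambda\,\mathbb P(\mathsf N)$. Hence $\gamma\,\mathbb P(\mathsf E)\le\Lambda\,\mathbb P\{A\ge a\}$. ∎

*Proof of Lemma 3:* Let the points be $w_1<w_2<w_3$, adding points of zero mass if needed. Take three feature vectors $x_1,x_2,x_3$ with the required probabilities, all with label $1$. Take four classifiers with weights $w_1$, $w_2-w_1$, $w_3-w_2$ and $1-w_3$. At $x_i$, let exactly the first $i$ of them vote $0$. Discard any classifier of zero weight. Then $W=w_i$ at $x_i$, and ties are errors. ∎

*Proof of Theorem 1:* Let $G\le b$. On $\mathsf N$ we have $W>b\ge G$, so Lemma 1 applies with $Z=W$, $\Lambda=G$ and $\gamma=a$. For equality, apply Lemma 3 to the distribution with mass $G/a$ at $a$ and the rest at $0$.

If $b<G<1$, choose $w\in(b,G)$ and take the distribution on $\{w,1\}$ with mean $G$. Then $\mathbb P(\mathsf R)=0<\mathbb P(\mathsf E)$. If $G=1$, take $W=1$. ∎

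## Appendix II: Proof of Theorem 2

*Proof of Lemma 2:* Define

$$\ell(w)=w-\theta w(1-w)+h(\theta),\qquad\zeta(\theta)=\begin{cases}(\theta-1)/(2\theta),&\theta>1,\\0,&\theta\le1.\end{cases}$$

For $\theta\le1$, we have $\ell(w)=w(1-\theta(1-w))$. For $\theta>1$, we have $\ell(w)=\theta(w-\zeta(\theta))^2$. Thus $\ell\ge0$ on $[0,1]$, and its only zero there is $\zeta(\theta)<\frac12$.

On $[a,1]$, the function $\ell$ is increasing if $\theta\ge0$ and concave if $\theta<0$. On this interval it is therefore at least

$$\gamma:=\min\{\ell(1),\ell(a)\}=\min\{1,a-\theta ab\}+h(\theta)>0 .$$

For $w\in[b,a]$, the assumption $(2a-1)\theta\le1$ gives

$$\ell(w)-\ell(b)=(w-b)\big(1-\theta(a-w)\big)\ge0 .$$

Finally, $\mathbb E[\ell(W)]=G-\theta D+h(\theta)\le L+h(\theta)\le\ell(b)$. Apply Lemma 1 with $Z=\ell(W)$ and $\Lambda=L+h(\theta)$. ∎

*Proof of Lemma 4:* By Lagrange interpolation, three distinct points $w_1,w_2,w_3$ carry a unique signed measure with total mass $1$, first moment $G$ and second moment $G-D$. Its mass at $w_i$ is

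$$\frac{G-D-(w_j+w_k)G+w_jw_k}{(w_i-w_j)(w_i-w_k)},\qquad\{i,j,k\}=\{1,2,3\}. \tag{8}$$

If $r=0$, the claim follows from Lemma 3. Otherwise, move the middle point from $b$ to $b+\varepsilon<a$. The masses (8) are continuous in $\varepsilon$, so they remain positive for small $\varepsilon>0$. In the problem given by Lemma 3, the middle point misses the quorum. Hence $\mathcal C_a\to p/(p+q)$ as $\varepsilon\downarrow0$. ∎

*Proof of Theorem 2:*

**Step 1: The case $a\ge\bar a$.** Here $w_0=D/(1-G)$ satisfies $b\le w_0<G$. For $w$ slightly larger than $w_0$, the masses (8) at $0,w,1$ are

$$1-G-\frac Dw,\qquad\frac{D}{w(1-w)},\qquad G-\frac{D}{1-w}. \tag{9}$$

The first two are positive. As $w\downarrow w_0$, the first tends to $0$ and the third to $(G-w_0)/(1-w_0)>0$. Since $w>b$, only the point $0$ contributes to $\mathsf R$. Lemma 3 therefore gives problems with $\mathcal C_a\to1$.

**Step 2: The parameters when $a<\bar a$.** From now on, $D<b(1-G)$. If $G\ge b$, this implies $D<ab$. If $G<b$, then $D<G(1-G)<ab$ as well.

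Suppose that $D\ge bG$. Then $bG<G(1-G)$, so $G<a$. Put

$$\zeta_0=\frac{D-bG}{a-G}=G-\frac V{a-G}.$$

From $bG\le D<ab$ we get $0\le\zeta_0<b$. Direct substitution gives $\theta_0=1/(1-2\zeta_0)$. Hence $\theta_0\ge1$, $\zeta(\theta_0)=\zeta_0$ and $(2a-1)\theta_0<1$. The last inequality also holds when $D<bG$, since then $\theta_0<0$.

If $a=\frac12$, then $\theta_0\le\theta_1$. Indeed, in this case $\theta_1=2(1-2G)/(1-4D)$. This equals $2\theta_0>\theta_0$ when $D\ge G/2$. When $D<G/2$, it exceeds $\theta_0=-2$ because $D<(1-G)/2$. Thus $a>\frac12$ in cases (iii)–(v).

**Step 3: Upper bound.** Let $\theta=\min\{\theta_0,\theta_1\}$. Take $\ell$ and $\gamma$ as in the proof of Lemma 2, and put $\Lambda=G-\theta D+h(\theta)$.

By Step 2, $(2a-1)\theta\le1$. The inequality $\theta\le\theta_1$ is equivalent to $G-\theta D\le b-\theta ab$. Lemma 2 therefore gives $U_a\le\Lambda/\gamma$. Note also that $\ell(b)=\Lambda$ if $\theta=\theta_1$.

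**Step 4: Lower bound.** In each case we exhibit a distribution with parameters $(G,D)$ that consists of

- a mass $q>0$ at the zero $\zeta(\theta)<b$ of $\ell$;
- a total mass $p>0$ at points of $[a,1]$ where $\ell=\gamma$;
- a mass $r\ge0$ at $b$, present only in cases (iii)–(v), where $\ell(b)=\Lambda$.

Integrating the quadratic $\ell$ gives

$$\Lambda=\gamma p+\Lambda r, \tag{10}$$

an identity that uses only the moments and is also valid for signed masses. Hence $\Lambda/\gamma=p/(p+q)<1$. Lemma 3 in cases (i) and (ii), and Lemma 4 in the others, then give $U_a\ge\Lambda/\gamma$.

*Case (i).* Take the distribution on $\{\zeta_0,a\}$ with mean $G$. Its variance is $(G-\zeta_0)(a-G)=V$, as required. Since $\theta\ge1$, we have $\gamma=\ell(a)$. The mass at $a$ is

$$p=\frac{G-\zeta_0}{a-\zeta_0}=\frac{V}{V+(a-G)^2}.$$

*Case (ii).* Here $\ell(a)=\ell(1)=\gamma=1$. Take (9) with $w=a$. The masses are positive because $D<b(1-G)\le a(1-G)$ and $D<bG$. The total mass on $\{a,1\}$ is $p=G+D/a$.

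*Cases (iii) and (iv).* Since $\theta_0>\theta_1>-1/a$, we have $D\ge bG$ and $\gamma=\ell(a)$. The function $\zeta(\cdot)$ is nondecreasing, so $\zeta:=\zeta(\theta_1)\le\zeta_0<b$. On $\{\zeta,b,a\}$, formula (8) gives

$$q=\frac{ab-D}{(b-\zeta)(a-\zeta)}>0,\qquad r=\frac{(a-G)(\zeta_0-\zeta)}{(b-\zeta)(a-b)}\ge0 .$$

By (10), the remaining mass satisfies $(\gamma-\Lambda)p=\Lambda q$. Since $\gamma-\Lambda=\ell(a)-\ell(b)=a-b>0$ and $\Lambda=\ell(b)>0$, it follows that $p>0$.

The value is $\ell(b)/\ell(a)$. For $\theta_1>1$, this is $(b-\zeta)^2/(a-\zeta)^2$, which is entry (iii). For $\theta_1\le1$, it is entry (iv).

*Case (v).* Here $\gamma=\ell(1)=1$. Take (9) with $w=b$. Then $q=1-G-D/b>0$ and $r=D/(ab)\in(0,1)$. By (10), $p=\Lambda(1-r)>0$. The value is $\Lambda=\ell(b)=b(1-a\theta_1)$. ∎

*Proof of Corollary 1:* For the distributions in Step 4, $U_a=p/(1-r)$, with $r=0$ in cases (i) and (ii). Cantelli's inequality gives $p\le V/(V+(a-G)^2)$. Also, $D\ge r\,ab$. Together these give the right-hand side of (2).

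In cases (i)–(iv), there is positive mass at $a$, so $D>r\,ab$. In case (v), $a>G$ and there are three atoms. Cantelli's inequality is then strict, since equality requires a two-point distribution. ∎

## Appendix III: Proof of Theorem 3

The upper bound is Lemma 1 with $Z=W-\theta H-m(\theta)$ and $\Lambda=\mathbb E[Z]$.

For the converse we use the Charnes–Cooper normalization [14], as in [13]. We prove the duality step directly, because the probability of reaching the quorum need not be bounded away from zero.

Every finitely supported distribution on $\mathcal V$ arises from a voting problem with one feature vector per atom and a constant true label. For prescribed weights, this follows from the definition of $\mathcal V$. For arbitrary pools and atoms $v^{(1)},\dots,v^{(n)}$, take one classifier for each sequence of labels $(j_1,\dots,j_n)$, with weight $\prod_iv^{(i)}_{j_i}$, and discard those of zero weight.

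Put $f(v)=(W(v)-G,\,H(v)-D)$. Let $\mathcal M$ be the convex set of finitely supported nonnegative measures $\nu$ on $\mathcal V$ with $\nu(\mathcal V_{\mathsf E}\cup\mathcal V_{\mathsf R})=1$. It contains the measures

$$\delta_u\quad\text{and}\quad\delta_u+\tau\delta_v\qquad(u\notin\mathcal V_{\mathsf N},\ v\in\mathcal V_{\mathsf N},\ \tau>0). \tag{11}$$

The origin is interior to the convex set $S=\{\int f\,d\nu:\nu\in\mathcal M\}$. Otherwise, some $\lambda\ne0$ would satisfy $\lambda\cdot e\ge0$ for all $e\in S$. Testing with (11) and letting $\tau\to\infty$ would give $\lambda\cdot f\ge0$ on $\mathcal V$, contrary to the assumption on $(G,D)$.

The function

$$\Phi(e)=\sup\Big\{\nu(\mathcal V_{\mathsf E}):\nu\in\mathcal M,\ \int f\,d\nu=e\Big\}$$

is concave on $S$ and takes values in $[0,1]$. Put $c=\Phi(0)$. Normalizing $\nu$ to a probability shows that the supremum of $\mathcal C_a$ is at least $c$. It remains to show that (5) is at most $c$, and we may assume $c<1$.

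Let $\lambda=(\lambda_1,\lambda_2)$ be a supergradient of $\Phi$ at the origin. Then $\nu(\mathcal V_{\mathsf E})\le c+\int\lambda\cdot f\,d\nu$ for all $\nu\in\mathcal M$. Testing with (11) gives

$$\lambda\cdot f\ge1-c\ \text{ on }\mathcal V_{\mathsf E},\qquad\lambda\cdot f\ge-c\ \text{ on }\mathcal V_{\mathsf R},\qquad\lambda\cdot f\ge0\ \text{ on }\mathcal V_{\mathsf N}. \tag{12}$$

In particular $\lambda\ne0$, so the interior assumption gives a vector $v$ with $\lambda\cdot f(v)<0$. By (12), $v\in\mathcal V_{\mathsf R}$. Exchanging its first two coordinates gives a vector in $\mathcal V_{\mathsf E}$ with the same $H$, a larger $W$, and $\lambda\cdot f>0$. Hence $\lambda_1>0$.

Put $\theta=-\lambda_2/\lambda_1$ and $L=G-\theta D$, so that $\lambda\cdot f=\lambda_1(W-\theta H-L)$. Then (12) yields

$$m_{\mathsf N}(\theta)\ge L,\qquad m_{\mathsf E}(\theta)-L\ge\frac{1-c}{\lambda_1},\qquad0\le L-m(\theta)\le\frac c{\lambda_1}.$$

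Thus $\theta$ is admissible in (5), and the corresponding ratio is at most $c$. ∎

*The infima for arbitrary pools.* Let $K\ge3$ and $a<1$. We have

$$W-\theta H=(1-\theta)W+\frac\theta2\Big(W^2+\sum_{j>1}v_j^2\Big).$$

For $\theta\le0$ and fixed $W$, this is smallest when all the wrong weight is on one label. Moreover, $W\ge b$ and $H\ge ab$ on $\mathcal V_{\mathsf N}$, with both limits approached at $(a,b,0,\dots,0)$. Hence

$$m=0,\qquad m_{\mathsf E}=\min\{1,a-\theta ab\},\qquad m_{\mathsf N}=b-\theta ab .$$

For $\theta>0$, the wrong weight should be spread as evenly as the constraints allow. Then $m$ and $m_{\mathsf N}$ are the minima of $(1-\theta)w+\frac{\theta K}{2(K-1)}w^2$ over $[0,1]$ and $[b,1]$, respectively, and

$$m_{\mathsf E}=\min_{a\le w\le1}\left\{(1-\theta)w+\frac\theta2\Big(w^2+a^2+\frac{(w-a)^2}{K-2}\Big)\right\}.$$

## Appendix IV: Proofs of Theorem 4 and Proposition 1

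Let $M=1-2W$ be the margin, and put

$$\mu=\mathbb E[M]=1-2G,\qquad s=\mathbb E[M^2]=1-2d,\qquad z=s/\mu,\qquad t=2a-1 .$$

Then $0<\mu<\sqrt s<z$ and $\Gamma=1-\mu^2/s$. It follows that $z-\mu=z\Gamma$ and $z^2-s=z^2\Gamma$. The variable $T=1-M/z$ satisfies $\mathbb E[T]=\mathbb E[T^2]=\Gamma$. The condition $D<ab$ is equivalent to $t<\sqrt s$.

*Proof of the lower estimate (4):* The first factor in (2) equals $s\Gamma/(s+2\mu t+t^2)$. This is at least $\Gamma/4$, because $\mu,t<\sqrt s$. The second factor is at least $1/(1-4D)$, because $ab\le\frac14$. ∎

*Proof of Theorem 4:* At $a=a^*$ we have $t=\mu/(1+\sqrt\Gamma)=z(1-\sqrt\Gamma)$. In particular, $t<\sqrt s$. As in [1, Lemma 6], $D\ge ab\,\mathbb P(\mathsf N)$, which gives the bound on reaching the quorum.

On $\mathsf N$ we have $M<t$, so $T^2\ge\Gamma$. On $\mathsf E$ we have $M\le-t$, so $T^2\ge(2-\sqrt\Gamma)^2$. Lemma 1 with $Z=T^2$ proves (6).

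Now let $d\ge G$, so that $z\le1$, and consider any quorum. If $t=0$, Theorem 2 gives $U_a=\Gamma$. If $t\ge\sqrt s$, it gives $U_a=1$. Both exceed the right-hand side of (6).

For $0<t<\sqrt s$, let $M$ take the values $-t$, $t$ and $z$ with the respective probabilities

$$p=\frac{z-\mu}{2(z+t)},\qquad r=\frac{z-\mu}{2(z-t)},\qquad q=\frac{s-t^2}{z^2-t^2}.$$

These are positive, sum to one, and give the moments $\mu$ and $s$. The corresponding values of $W$ are $a$, $b$ and $(1-z)/2\in[0,b)$. With $u=z-t>0$, the inequality of arithmetic and geometric means gives

$$\frac qp=\frac{2}{z\Gamma}\cdot\frac{s-t^2}{z-t}=\frac2{z\Gamma}\Big(2z-u-\frac{z^2\Gamma}u\Big)\le\frac{4(1-\sqrt\Gamma)}\Gamma .$$

By Lemma 4, $U_a\ge1/(1+q/p)\ge\Gamma/(2-\sqrt\Gamma)^2$. ∎

*Proof of Proposition 1:* Put $\rho=\mu/\sqrt s=\sqrt{1-\Gamma}$. The rule answers with probability $g=\min\{1,|M|/\beta\}$, where $\beta=\min\{1,z\}$. We claim that

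$$\beta g\,(\operatorname{sgn}M-\rho)\ge M-\frac\mu{2s}(M^2+s). \tag{13}$$

If $M\le\beta$, the left-hand side is at least $M-\rho|M|$, and (13) follows from $M^2+s\ge2\sqrt s\,|M|$. If $M>\beta$, then $\beta=z$ and the left-hand side is $z(1-\rho)$. The right-hand side is at most its value at $M=z$, which is $z(1-\rho^2)/2\le z(1-\rho)$. This proves (13).

The right-hand side of (13) has mean zero, so $\mathbb E[g\operatorname{sgn}M]\ge\rho\,\mathbb E[g]$. Since $g=0$ at ties, the conditional error is

$$\frac12\Big(1-\frac{\mathbb E[g\operatorname{sgn}M]}{\mathbb E[g]}\Big)\le\frac{1-\rho}2 .$$

From $g\ge|M|\ge\max\{M,M^2\}$, we get $\mathbb E[1-g]\le\min\{2G,2d\}$. Also, $1-g\le(T+|T|)/2$, whose mean is at most $(\Gamma+\sqrt\Gamma)/2$.

For the lower bound, take two constant classifiers that vote $1$ and $0$, with weights $(1+\sqrt s)/2$ and $(1-\sqrt s)/2$. Let $y$ be independent of $x$, with $\mathbb P\{y=1\}=(1+\rho)/2$. Then $M^2=s$ and $\mathbb E[M]=\mu$. Any answer is wrong with conditional probability at least $(1-\rho)/2$. ∎
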